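# Large Kernels Provably Replace Channels in Lottery Tickets with Curved Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Existence proofs for lottery tickets in convolutional networks reach accuracy $\epsilon$ by multiplying the number of channels by $\log(1/\epsilon)$. We ask whether larger kernels can serve instead, and find that the answer depends on the activation function. For tanh, sigmoids, GELU and similar functions, kernels with $K=O(\log(1/\epsilon))$ entries suffice, at a depth and width that do not depend on $\epsilon$. The construction spends one channel per target weight, which is essentially optimal. For Leaky ReLUs at any depth, and for ReLUs up to the depth of that construction, a fixed architecture needs $K$ to grow like a power of $1/\epsilon$. We also prove that two-layer ReLU networks can save at most a factor $O(\log K)$ in channels. Our lower bounds hold where counting masks gives no information.

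## 1 Introduction

The Strong Lottery Ticket Hypothesis (Ramanujan et al., 2020), which builds on the work of Frankle & Carbin (2019), asserts that a large random source network can be pruned into an approximation of any smaller target network. The resulting subnetwork is called a lottery ticket (LT). Burkholz (2022a) proved the hypothesis for convolutional and residual networks with a wide class of activation functions. There, a target layer with $c$ channels is found among $O(c\log(1/\epsilon))$ random channels, and this bound has the same form for ReLUs and for tanh.

That construction discards a resource. If the filters of an intermediary layer have $K$ entries, all but one are deleted. Yet each filter has $2^K$ masks, so counting would allow a fixed number of channels to reach an error exponentially small in $K$. The obstacle is that different entries read different pixels, so they cannot simply be added up to form one target weight.

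We therefore fix the depth and the numbers of channels and let only the kernels grow. How fast does the error of the best LT decrease? For the same three-layer architecture, we show that it decreases exponentially in $K$ with tanh and at best polynomially with ReLUs.

### 1.1 Contributions

1) For curved activation functions, we prove that convolutional and residual targets of depth $L_t$ have LTs in sources of depth $3L_t$ whose numbers of channels depend on neither the accuracy nor the failure probability. The logarithmic factor moves entirely into the kernel size.

2) We show that one channel per target weight is necessary for this, at any depth.

3) We prove that the error of a fixed architecture is at least polynomial in $1/K$ for Leaky ReLUs at every depth, and for ReLUs up to depth three. This holds even if the target is the identity.

4) We show that two-layer ReLU sources need $\Omega(c\log(1/\epsilon)/\log K)$ hidden channels. For targets of fixed size, we give a matching construction.

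5) The bounds in 2) and 4) follow from a new counting lemma. Against a target with kernel size $k$, a pruned filter is worth only $O(k\log K)$ bits, however many of its entries survive.

### 1.2 Related Literature

Malach et al. (2020) proved the first existence result, and Pensia et al. (2020) and Orseau et al. (2020) reduced its dependence on $1/\epsilon$ to a logarithm. Burkholz (2022b) covered general activations and sources of depth $L_t+1$. Convolutional versions are due to da Cunha et al. (2022), Burkholz (2022a) and Ferbach et al. (2023). Later work treats structured pruning (da Cunha et al., 2023a; Ferré et al., 2026), sparsity (Natale et al., 2024) and quantization (Kumar & Natale, 2026). In these existence results, the width grows with the required precision.

The lower bounds of Pensia et al. (2020) and Ferbach et al. (2023) count masks. The latter authors deduce that logarithmically many channels are necessary when the source filters are of comparable size to the target filters. We are not aware of earlier bounds that remain informative for much larger filters, or of an earlier separation between activation functions in this setting.

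Two ingredients of our construction have precedents. Linearizing an activation through accuracy-dependent initialization scales is taken from Burkholz (2022a,b). Using one tunable gain per target weight goes back to Giannou et al. (2023), who train normalization layers of random networks; see Burkholz (2024) for convolutions. In addition, Williams et al. (2024) note that trained biases act on a network's Jacobian through the derivative of the activation. In the last three works, real parameters are trained. In ours, the gains come from pruning alone.

## 2 Background and notation

A channel is a function on $\mathbb Z^d$, and the input domain is $\mathcal D=\{x:\|x\|_\infty\le1\}$. A filter is supported on a window $Q_R=\{-R,\dots,R\}^d$ and acts by $(W*x)(o)=\sum_p w_p\,x(o-p)$. We call its entries *taps* and their number the *kernel size*. A network computes

$$h_i^{(l)}=\sum_j W_{ij}^{(l)}*x_j^{(l-1)}+b_i^{(l)},\qquad x^{(l)}=\phi(h^{(l)}).$$

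A residual layer also adds one earlier layer $x^{(s)}$ to $x^{(l)}$.

Circular padding corresponds to periodic inputs. If every layer is padded with zeros, our results apply to the pixels whose receptive field lies inside the image. The lower bounds require images that contain a full receptive field.

The target $f_t$ has depth $L_t$, channels $c_{t,l}$, window $Q_{R_t}$, kernel size $k$, and parameters in $[-1,1]$. The source $f_0$ has depth $L_0$, channels $c_{0,l}$, window $Q_R$ and kernel size $K\ge\max\{k,3\}$. It has $F=\sum_l c_{0,l-1}c_{0,l}$ filters. An *$\epsilon$-ticket* is a network $f_\epsilon$, obtained by setting some weights and biases of $f_0$ to zero, such that $\sup_{x\in\mathcal D}\|f_\epsilon(x)-f_t(x)\|_\infty\le\epsilon$.

The basic case is an *affine target* $f_t(x)=W_t*x+b_t$ with $c$ input channels, $c'$ output channels and $N=cc'k$ weights. In this case the source has no skip connections, and its output is $h^{(L_0)}$. A *random target* has $b_t=0$ and $W_t$ uniform on $[-1,1]^N$, independently of the source.

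Throughout, $\epsilon,\delta\in(0,1/2)$, and $C$ denotes constants that depend only on $\phi$ and $d$.

**Assumption 2.1 (Parameter initialization).** All source parameters are independent. Weights in layer $l$ follow $U[-\sigma_l,\sigma_l]$, and biases follow $U[-\sigma_b,\sigma_b]$.

A tap divided by its scale $\sigma_l$ is called *normalized*.

**Subset Sum Approximation.** We use the following consequence of a theorem by Lueker (1998), which is derived in Appendix A.

**Corollary 2.2.** Let $B\ge1$ and $\eta\in(0,1/2)$. Take $n\ge C(B+\log\frac1{\eta\delta})$ independent $U[-1,1]$ variables. With probability at least $1-\delta$, every $z\in[-B,B]$ is within $\eta$ of one of their subset sums.

**Activation Functions.** A Leaky ReLU is $\phi(x)=\max\{x,\alpha x\}$ with $\alpha\in[0,1]$, so $\alpha=0$ gives the ReLU. We contrast these functions with the following class.

**Assumption 2.3 (Curved activation).** Both $\phi$ and $\phi'$ are $T$-Lipschitz for some $T\ge1$, $\phi'(0)\neq0$, and $\phi$ is not affine.

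We call a curved $\phi$ *saturating* if, on $(-\infty,0]$, it does not change sign and satisfies $|\phi'(b)|\le Te^{b/T}$. Tanh, the sigmoid, softplus, GELU, SiLU and ELU are saturating. We set $\nu=1$ for saturating functions and $\nu=2$ for all other curved ones.

**Counting.** A source has at most $2^{(K+1)F}$ subnetworks, and an $\epsilon$-ticket confines each weight of an affine target to an interval of length $2\epsilon$. For a random target, therefore,

$$\mathbb P(\text{an $\epsilon$-ticket exists})\le \epsilon^N\,2^{(K+1)F}.\tag{1}$$

Thus the error of a fixed architecture cannot decrease faster than exponentially in $K$. Once $K\ge N\log_2(1/\epsilon)$, this bound says nothing.

## 3 Existence Results

### 3.1 Three Layers for One

On a spatially constant channel, all taps of a filter read the same value. Pruning such a filter therefore solves a subset sum problem in $K$ variables. This gives a bias $b$ with exponential precision, but not yet a weight. Curvature converts the one into the other. For a small amplitude $\zeta$,

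$$\phi(b+\zeta x)=\phi(b)+\zeta\,\phi'(b)\,x+O(\zeta^2),$$

so $b$ selects the gain $\phi'(b)$ from a continuum.

Our first layer attenuates the input and creates a constant channel. The second assigns one tuned gain to each target weight. The third amplifies the signal and cancels the offsets $\phi(b)$ by another subset sum.

**Theorem 3.1 (Layerwise approximation).** Let $\phi$ be curved, let $M\le N$, and let

$$K\ge C\Big(k+\log\frac{N}{\epsilon\delta}\Big).$$

Consider a source of depth three with $c+1$ and $\nu M+1$ channels in its two hidden layers. There are scales such that, with probability at least $1-\delta$, it contains an $\epsilon$-ticket for every affine target with at most $M$ nonzero weights. The error bound holds for all $\|x\|_\infty\le2$, and the products $\sigma_1$, $\sigma_1\sigma_2$ and $\sigma_1\sigma_2\sigma_3$ are at most $C$.

The scales are given in (3). They depend on $\epsilon$, as those of Burkholz (2022a) do for tanh. Stacking these blocks gives the result for deep networks.

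**Theorem 3.2 (LT existence, $3L_t$-construction).** Let $\phi$ be curved, let $M_l\le c_{t,l-1}c_{t,l}k$, and put $\Lambda=\prod_{l=1}^{L_t}(1+Tc_{t,l-1}c_{t,l}k)$. Let the source have depth $3L_t$, channels

$$c_{0,3l-2}=c_{t,l-1}+1,\qquad c_{0,3l-1}=\nu M_l+1,\qquad c_{0,3l}=c_{t,l},$$

and a residual connection from layer $3s$ to $3l$ whenever the target architecture has one from $s$ to $l$. Suppose that

$$K\ge C\Big(k+\log\frac{\Lambda}{\epsilon\delta}\Big).$$

Then there are scales such that, with probability at least $1-\delta$, the source contains an $\epsilon$-ticket for every target of that architecture which has at most $M_l$ nonzero weights in layer $l$ and whose activations are bounded by $1$ on $\mathcal D$.

The proofs are in Appendix B.1. A logarithm of the same order multiplies the number of channels in Burkholz (2022a). Our source is thus narrower when the average number of weights per target channel is small compared with this logarithm. For any fixed target architecture, this happens as $\epsilon\to0$. By (1), the dependence of $K$ on $\epsilon$ in Theorem 3.1 is optimal.

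### 3.2 Two Layers for One

A Leaky ReLU offers only two gains, but a large kernel still helps a little. A hidden channel can shift its input by $p$, and the next layer can undo the shift. Each channel then offers a choice among roughly $K$ random products, which is worth about $\log K$ bits.

**Theorem 3.3 (LT existence, Leaky ReLUs).** Let $\phi$ be a Leaky ReLU, let $K\ge Ck$, and fix an affine target with $b_t=0$. A two-layer source with $\sigma_1=1$, $\sigma_2=4$ and

$$m\ge CN\Big(\frac{\log(N/\epsilon)}{\log K}+\log\frac N\delta\Big)$$

hidden channels contains an $\epsilon$-ticket with probability at least $1-\delta$.

The proof is in Appendix B.2.

## 4 Non-Existence Results

The theorems in this section remain true if the biases of the ticket may be chosen freely. They are proved in Appendices B.3–B.5.

### 4.1 Piecewise Linear Activations

Composing long filters makes the output depend on distant pixels, and these dependencies must cancel. We show that the outermost one involves at most one tap of each filter. Only $K^{O(F)}$ choices are available to cancel it.

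**Theorem 4.1 (Polynomial error).** Let $\phi$ be a Leaky ReLU, and assume that $\alpha>0$ or $L_0\le3$. Fix an affine target that has a weight of modulus $\theta>0$. For all scales,

$$\mathbb P(\text{an $\epsilon$-ticket exists})\le (L_0K)^{CF}\sqrt{\epsilon/\theta}.$$

For a fixed nonconstant target, the architecture of Theorem 3.1 therefore needs $K\ge\epsilon^{-\Omega(1)}$ with ReLUs, while $K=O(\log(1/\epsilon))$ suffices with tanh.

Together with Theorem 3.3, this also settles the two-layer case for a fixed nonzero linear target and fixed $\delta$. For $K\ge Ck$, the required number of hidden channels is

$$\Theta\Big(1+\frac{\log(1/\epsilon)}{\log K}\Big).$$

### 4.2 Counting by Frequencies

To capture the size of the target, we need a replacement for (1). For a filter $W$ and a set $S$ of kept taps, write $\widehat W^S(\omega)=\sum_{p\in S}w_pe^{\mathrm ip\cdot\omega}$. At each frequency, a linear convolutional network is a function of only $F$ such numbers. Keeping more taps gives more masks to choose from, but it also gives proportionally more frequencies at which the filter must take a suitable value. The next lemma shows that the two effects cancel, even if the filters keep very different numbers of taps.

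**Lemma 4.2 (Counting by frequencies).** Let $W_1,\dots,W_F$ be filters of size $K\ge3$ with independent $U[-1,1]$ taps. Let $W_t$ be a random target, and fix a continuous map $H:\mathbb C^F\to\mathbb C^{c'\times c}$. For every $\eta>0$, the probability that some masks $S_1,\dots,S_F$ satisfy

$$\max_{i,j}\Big|H\big(\widehat W_1^{S_1}(\omega),\dots,\widehat W_F^{S_F}(\omega)\big)_{ij}-\widehat W_{t,ij}(\omega)\Big|\le\eta\quad\text{for all }\omega\tag{2}$$

is at most $(2\eta)^NK^{10kF}$.

As a first consequence, the width $O(c\log(1/\epsilon))$ of the known two-layer constructions is optimal up to a factor $O(\log K)$.

**Theorem 4.3 (Width of ReLU sources).** Consider a random target with $c'=c$ and a two-layer ReLU source with $m$ hidden channels and arbitrary scales. If $\epsilon\le(cK)^{-C}$ and

$$m\le\frac{c\log(1/\epsilon)}{40\log K},$$

then an $\epsilon$-ticket exists with probability at most $\epsilon^{N/4}$.

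For comparison, (1) only yields $m=\Omega(ck\log(1/\epsilon)/K)$. The second consequence is that a curved activation cannot extract more than one precise number from each channel.

**Theorem 4.4 (One channel per weight is necessary).** Let $\phi$ and $\phi'$ be $T$-Lipschitz. Let the source have any depth, $n$ hidden channels in total, and scales with $\sigma_1\cdots\sigma_l\le\Gamma$ for all $l$. For a random target,

$$\mathbb P(\text{an $\epsilon$-ticket exists})\le K^{C_*}\epsilon^{(N-n)/2},$$

where $C_*$ depends only on $d,k,T,\Gamma$, the depth and the numbers of channels.

With fewer than $N$ hidden channels, the error is thus at least polynomial in $1/K$. With $N+c+2$ hidden channels and a saturating activation, it is exponentially small by Theorem 3.1, whose scales satisfy the hypothesis above.

## 5 Conclusions

The value of a large random kernel depends on the activation function. With curvature, every channel can supply one weight of exponential precision, so that neither width nor depth has to grow with the accuracy. With Leaky ReLUs, the error of a fixed architecture decreases only polynomially, although the same number of masks is available.

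Two gaps remain. Theorem 4.1 does not cover plain ReLUs beyond depth three, where closed gates obstruct our argument. For large two-layer ReLU problems and small $\epsilon$, the upper and lower bounds differ by a factor of order $\min\{\log K,ck\}$. Our construction also relies on accuracy-dependent scales and exact arithmetic, and we make no claim that practical pruning algorithms find it.

## A Subset Sum Approximation

Lueker's theorem, in the form used by Pensia et al. (2020), states the following. Given $C\log\frac1{\eta\delta}$ independent $U[-1,1]$ variables, with probability at least $1-\delta$ every $z\in[-1/2,1/2]$ is within $\eta$ of a subset sum.

*Proof of Corollary 2.2.* Apply this theorem to half of the variables, with failure probability $\delta/2$. By Hoeffding's inequality, except with probability $\delta/2$, the positive variables in the other half sum to at least $B$ and the negative ones to at most $-B$. Their partial sums move in steps of size at most $1$, so they come within $1/2$ of every $z\in[-B,B]$. The first half corrects the remainder. ∎

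Theorem 3.3 needs a variant with many options per step. Its proof follows the growth argument of Lueker (1998) and da Cunha et al. (2023b).

**Lemma A.1.** Let $n\ge64^2$. Let $X_{s,p}$, for $s\le g$ and $p\le n$, be independent, with $\mathbb P(X_{s,p}\in E)\ge|E|/32$ for all Borel sets $E\subset[-2,2]$. Fix $z\in[-1,1]$ and $\eta\in(0,1/2)$. If

$$g\ge C\Big(\frac{\log(1/\eta)}{\log n}+\log\frac1\delta\Big),$$

then with probability at least $1-\delta$, some sum that uses at most one $X_{s,p}$ for each $s$ is within $\eta$ of $z$.

*Proof.* Put $Y_0=[-\eta,\eta]$ and

$$Y_s=[-1,1]\cap\Big(Y_{s-1}\cup\bigcup_p(Y_{s-1}+X_{s,p})\Big).$$

Every point of $Y_s$ is within $\eta$ of an admissible sum. Let $y_s=|Y_s|/2$ and $\mu_s=\min\{1,ny_{s-1}\}$.

Given the past, a fixed point of $[-1,1]$ lies in $Y_s$ with probability at least $1-(1-y_{s-1}/16)^n\ge\mu_s/32$. Hence $y_s$ has conditional mean at least $\mu_s/32$. Since also $y_s\le2\mu_s$, we have $y_s\ge\mu_s/64$ with conditional probability at least $1/128$. Call such a step good.

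A good step gives $y_s\ge\min\{1/64,\sqrt n\,y_{s-1}\}$, and $y_s$ never decreases. So $\lceil2\log(1/\eta)/\log n\rceil$ good steps bring it to $1/64$. The number of good steps dominates a binomial variable. By Chernoff's bound, $y_{\lfloor g/2\rfloor}\ge1/64$ with probability at least $1-\delta/2$.

From then on $\mu_s=1$, and each step captures $z$ with conditional probability at least $1/32$. All remaining steps fail with probability at most $\delta/2$. ∎

## B Proofs

In the existence proofs we use the smaller window $Q'=Q_{\lfloor R/3\rfloor}$, which satisfies $|Q'|\ge5^{-d}K$. For $K\ge3^dk$, we have $q-p-p'\in Q_R$ whenever $q\in Q_{R_t}$ and $p,p'\in Q'$.

### B.1 Proofs of Theorems 3.1 and 3.2

We first show that $\nu$ gains can represent any small number.

**Lemma B.1.** For every curved $\phi$, there are constants $\eta_0\in(0,1/4]$ and $\tau_0>0$, and an interval $I$ on which $\phi$ is bounded and does not change sign, with the following property. For each $|\tau|\le\tau_0$ one can prescribe $\nu$ signs such that, for all $P_1,\dots,P_\nu$ with these signs and with moduli in $[(1-\eta_0)^2,1]$, and for all $\zeta\in(0,1/2)$, there are $b_s\in I$ with

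$$|b_s|\le C\log(1/\zeta),\qquad\Big|\sum_{s=1}^\nu P_s\phi'(b_s)-\tau\Big|\le\zeta.$$

*Proof.* Note that $|P_s|\ge1/2$.

If $\phi$ is saturating, take $I=(-\infty,0]$, $\eta_0=1/4$ and $\tau_0=|\phi'(0)|/2$. Prescribe the sign so that $\tau/P_1$ lies between $0$ and $\phi'(0)$. On $[-T\log(T/\zeta),0]$, the continuous function $\phi'$ runs from a value of modulus at most $\zeta$ to $\phi'(0)$. It therefore comes within $\zeta$ of $\tau/P_1$.

Otherwise, consider the largest interval containing $0$, possibly a single point, on which $\phi'=\phi'(0)$. It has a finite endpoint because $\phi$ is not affine, and $\phi$ is strictly monotone near this endpoint. Let $I$ be a short closed interval that starts there and points outward. Then $\phi$ does not change sign on $I$, and $\phi'(I)\supset[g-\kappa,g+\kappa]$ for some $g$ and $\kappa>0$.

Take $\tau_0=\kappa/4$ and $\eta_0=\min\{1/4,\kappa/(8T)\}$, and prescribe $P_1>0>P_2$. Then $|(P_1+P_2)g|\le2\eta_0T\le\kappa/4$. We can thus choose $b_1,b_2\in I$ with $\phi'(b_2)=g$ and $\phi'(b_1)=g+(\tau-(P_1+P_2)g)/P_1$. This represents $\tau$ exactly. ∎

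*Proof of Theorem 3.1.* With a large constant $C_1$, put $\zeta=\epsilon/(C_1N)$, $A=C_1/\delta$ and $\Gamma=2/(\tau_0|\phi'(0)|)$. Choose

$$\sigma_1=\zeta/A,\qquad\sigma_2=A,\qquad\sigma_3=\Gamma/\zeta,\qquad\sigma_b=|\phi'(0)|/T.\tag{3}$$

All taps below are normalized, and all parameters that we do not mention are pruned. Implied constants do not depend on $C_1$. The last channel of each hidden layer will be constant.

**The random events.** We require four properties, none of which depends on the target.

(a) For every input $j$, the filter from $j$ to channel $j$ of layer 1 has a tap $\lambda_j\ge1/2$ at some $p_j\in Q'$. This fails with probability at most $c(3/4)^{|Q'|}$.

(b) The constant channel of layer 1 has a value $a$ with $1/A\le|a|\le C$ and $|\phi(0)|\le|a|$. If $\phi(0)\ne0$, we prune its bias and get $a=\phi(0)$. Otherwise we keep its bias $b$. Taylor's theorem then gives $|a|\ge|\phi'(0)b|/2$, so the property fails with probability $O(1/A)$.

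(c) For every nonconstant channel $s$ of layer 2, every weight index $(i,j,q)$ and every pair of signs, there is a $p\in Q'$ with the following property. The tap $u$ at $p$ in the filter $j\to s$ and the tap $v$ at $q-p_j-p$ in the filter $s\to i$ have the given signs and moduli at least $1-\eta_0$. Given layer 1, different $p$ involve independent taps. So this fails with probability at most $8N^2(1-\eta_0^2/4)^{|Q'|}$.

(d) Every filter that leaves one of the two constant channels has subset sums within $\zeta^2/A$ of every number of modulus at most $C\log(1/\zeta)$. There are at most $4N$ such filters, and Corollary 2.2 applies to each.

Under our assumption on $K$, all four properties hold with probability at least $1-\delta$.

**Choosing the gains.** Fix a target. Assign $\nu$ channels of layer 2 to each nonzero weight $w=w_{t,ijq}$, and put $\tau=w/(\Gamma\phi'(0)\lambda_j)$, so that $|\tau|\le\tau_0$. By (c), choose taps $u_s,v_s$ for these channels such that the products $P_s=u_sv_s$ have the signs prescribed by Lemma B.1. The lemma provides points $b_s\in I$ with

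$$\Gamma\phi'(0)\lambda_j\sum_su_sv_s\phi'(b_s)=w+O(\zeta).\tag{4}$$

In this choice the signs of the $v_s$ are free, since the $u_s$ can compensate for them. We process the weights of output channel $i$ one at a time, and always choose the signs so that the new terms $v_s\phi(b_s)$ oppose their running sum. This can be decided before the $b_s$ are known, because $\phi$ does not change sign on $I$. The total over all channels assigned to output $i$ then satisfies

$$\Big|\sum_sv_s\phi(b_s)\Big|\le2\sup_I|\phi|.\tag{5}$$

**Layers 1 and 2.** Let $\|x\|_\infty\le2$. We suppress shifts, which add up to $q$ along the three taps used for $w_{t,ijq}$. Channel $j$ of layer 1 equals

$$\phi(0)+(\zeta/A)\phi'(0)\lambda_jx_j+O(\zeta^2/A^2).$$

Channel $s$ of layer 2 reads it with weight $Au_s$. It also receives $Aa\Sigma_s$ from the constant channel, where $\Sigma_s$ is a subset sum of our choice. By (b), the number $(b_s-Au_s\phi(0))/(Aa)$ has modulus at most $|b_s|+1$. By (d), we can take $\Sigma_s$ within $\zeta^2/A$ of it. The pre-activation becomes $b_s+\zeta\phi'(0)\lambda_ju_sx_j+O(\zeta^2)$, and the channel equals

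$$\phi(b_s)+\zeta\,\phi'(b_s)\phi'(0)\lambda_ju_sx_j+O(\zeta^2).\tag{6}$$

Fix a point $b^*$ with $\phi(b^*)\ne0$. We tune the constant channel of layer 2 to $b^*$ in the same way, without a signal tap. Its value $a'=\phi(b^*)+O(\zeta^2)$ is independent of the input and bounded away from zero.

**Layer 3.** By (4) and (6), output channel $i$ equals

$$(W_t*x)_i+\frac\Gamma\zeta\Big(\sum_sv_s\phi(b_s)+a'\Sigma_i'\Big)+O(N\zeta),$$

where $\Sigma_i'$ is another subset sum of our choice. By (5) and (d), we can make the bracket equal to $\zeta b_{t,i}/\Gamma+O(\zeta^2)$. The total error is $O(N\zeta)$, which is at most $\epsilon$ for large $C_1$. ∎

*Proof of Theorem 3.2.* Put $N_l=c_{t,l-1}c_{t,l}k$. Apply Theorem 3.1 to each block of three layers, with accuracy $\epsilon'=\epsilon/\Lambda$ and failure probability $\delta/L_t$. The assumption on $K$ suffices because $N_l\le\Lambda$ and $L_t\le\Lambda$.

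Let $E_l$ be the largest error between target layer $s$ and source layer $3s$, over $s\le l$ and $x\in\mathcal D$. As long as $E_{l-1}\le1$, the input of block $l$ is bounded by $2$. Allowing for a residual connection, we get

$$E_l\le T(\epsilon'+N_lE_{l-1})+E_{l-1}.$$

Hence $E_l+\epsilon'\le(1+TN_l)(E_{l-1}+\epsilon')$. By induction from $E_0=0$, we have $E_l\le\Lambda\epsilon'=\epsilon$ for all $l$. ∎

### B.2 Proof of Theorem 3.3

We use the identity $x=(\phi(x)-\phi(-x))/(1+\alpha)$. Reserve $\lfloor m/(2N)\rfloor$ hidden channels for each weight $w=w_{t,ijq}$ and each sign $\pm$.

Consider one such channel, with incoming taps $u_p$ from input $j$ and outgoing taps $v_p$ to output $i$, not normalized. If $\pm u_p>0$, keeping only $u_p$ and $v_{q-p}$ contributes $X_p\,\phi(\pm x_j(\cdot-q))$ to the output, where $X_p=|u_p|v_{q-p}$. Otherwise put $X_p=0$, which we can realize by deleting the channel.

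The $X_p$ with $p\in Q'$ are independent. With probability $1/4$ we have $\pm u_p\ge1/2$, and then $X_p$ has conditional density at least $1/8$ on $[-2,2]$. So Lemma A.1 applies with $n=|Q'|$, $z=\pm w/(1+\alpha)$, tolerance $\epsilon/(2N)$ and failure probability $\delta/(2N)$. Adding up the $2N$ errors and failure probabilities proves the claim. ∎

### B.3 Proof of Theorem 4.1

A *neuron* is a channel together with a position. At a given input, the *gate* of a hidden neuron is $1$ if its pre-activation is positive, and $\alpha$ otherwise. The *displacement* of a path through the network is the sum of the offsets of its taps.

Let $J_{ij}(o,p)$ be the sum, over all paths from input neuron $(j,o-p)$ to output neuron $(i,o)$, of the product of the weights and gates on the path. We set $w_{t,ijp}=0$ outside the target window.

**Lemma B.2.** Let $\phi$ be a Leaky ReLU, and put $\Xi=\prod_{l=0}^{L_0-1}(1+c_{0,l}L_0^dK)$. For every $\epsilon$-ticket of an affine target, there is an input at which

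$$|J_{ij}(o,p)-w_{t,ijp}|\le\Xi\epsilon\quad\text{for all }i,j,o,p.$$

*Proof.* Restrict attention to inputs with period $2L_0R+1$ in each direction. They form a finite-dimensional cube, and layer $l$ has at most $n_l=c_{0,l}L_0^dK$ distinct neurons.

Consider a line parallel to a coordinate axis. Wherever the gates of earlier layers are constant, each pre-activation is affine, so its gate changes at most once. Up to their endpoints, the line therefore splits into at most $\prod_{l=1}^{L_0-1}(1+n_l)$ intervals with constant gates.

Draw a point uniformly from the cube. The probability that it lies within $1/\Xi$ of an endpoint along some coordinate is at most $n_0\prod_{l=1}^{L_0-1}(1+n_l)/\Xi<1$. So there is a point $x$ such that, for every coordinate vector $e$, the segment $x+[-1/\Xi,1/\Xi]e$ lies in the cube and has constant gates.

On each segment, the ticket and the target are affine and differ by at most $\epsilon$. Their slopes thus differ by at most $\Xi\epsilon$. All displacements lie in $Q_{L_0R}$, so they are distinct modulo the period. The slopes are therefore exactly $J_{ij}(o,p)$ and $w_{t,ijp}$. ∎

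*Proof of Theorem 4.1.* Since $L_0\le F$ and $\prod_{l<L_0}c_{0,l}\le2^F$, we have $\Xi\le(L_0K)^{CF}$. We may assume $\Xi\epsilon\le\theta/2$, as the claim is otherwise trivial. Put $\sigma=\prod_l\sigma_l$, and fix channels $i,j$ whose target filter has a tap of modulus $\theta$.

Suppose that a ticket exists, and take the input from Lemma B.2. Call a path *active* if its taps are kept and its gates are nonzero. Some $J_{ij}(o,p)$ has modulus at least $\theta/2$, and it is a sum over at most $(2K)^F$ paths. Hence there is an active path from channel $j$ to channel $i$, and

$$\sigma\ge\tfrac12\theta(2K)^{-F}.\tag{7}$$

Order $\mathbb Z^d$ lexicographically. Let $p^*$ be the largest displacement of an active path from channel $j$ to channel $i$, over all positions. Let $(i,o)$ be the end of one such path.

**Claim.** All active paths from $(j,o-p^*)$ to $(i,o)$ that visit a given hidden channel $s$ do so at the same position.

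Suppose that two of them, $\pi$ and $\pi'$, reach $s$ after displacements $a>a'$. Use the taps of $\pi$ up to $s$ and those of $\pi'$ afterwards. The new path has displacement $a+p^*-a'>p^*$, so it suffices to show that one of its translates is active.

If $\alpha>0$, every translate is active. If $L_0\le3$, then $s$ lies in the first or the last hidden layer. In the first case, translate the path so that its hidden neurons are those of $\pi'$. In the second, translate it so that they are those of $\pi$. All its gates are then nonzero, which proves the claim.

By the claim, the union of these paths uses at most one tap of each filter and one gate of each hidden channel. Every path in this union is itself active. Thus $J_{ij}(o,p^*)=\sigma\mathcal P$, where $\mathcal P$ is a polynomial in the normalized taps. Both $\mathcal P$ and $p^*$ are determined by one of at most $(K+1)^F2^F$ choices of taps and gates.

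Each such $\mathcal P$ is nonzero, affine in each variable, and homogeneous of degree $L_0$. Its nonzero coefficients are at least $\alpha_0^{L_0}$, where $\alpha_0=\alpha$ if $\alpha>0$ and $\alpha_0=1$ otherwise.

For $w\sim U[-1,1]$ and real $a,b$, we have $\mathbb E|aw+b|^{-1/2}\le2|a|^{-1/2}$. Applying this successively to the variables of one monomial gives

$$\mathbb E\,|\sigma\mathcal P-w_{t,ijp^*}|^{-1/2}\le2^{L_0}(\sigma\alpha_0^{L_0})^{-1/2}.$$

By Markov's inequality and a union bound, a ticket exists with probability at most

$$(2K+2)^F\,2^{L_0}\Big(\frac{\Xi\epsilon}{\sigma\alpha_0^{L_0}}\Big)^{1/2}.$$

Inserting (7) completes the proof. ∎

### B.4 Proof of Lemma 4.2

Integrals over $\omega$ refer to the uniform probability measure on $[0,2\pi)^d$. We need an inequality of continuous Brascamp–Lieb type (compare Barthe, 2004), which has a short direct proof.

**Lemma B.3.** Let $\mathsf A(\omega)$ be a real $n\times rn$ matrix that depends continuously on $\omega$. Let $\Delta(\omega_1,\dots,\omega_r)$ be the determinant of the square matrix obtained by stacking $\mathsf A(\omega_1),\dots,\mathsf A(\omega_r)$. Assume that $\log|\Delta|$ is integrable with mean $\mu$. If $g$ is bounded and measurable, and each $g(\omega,\cdot)$ is a probability density on $\mathbb R^n$, then

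$$\int_{\mathbb R^{rn}}\exp\Big(r\int\log g(\omega,\mathsf A(\omega)w)\,d\omega\Big)\,dw\le e^{-\mu}.$$

*Proof.* For independent uniform $\omega_1,\dots,\omega_r$, Jensen's inequality bounds the integrand by

$$e^{-\mu}\,\mathbb E\Big[|\Delta|\prod_{a=1}^rg(\omega_a,\mathsf A(\omega_a)w)\Big].$$

Integrate over $w$ and substitute $y_a=\mathsf A(\omega_a)w$. This change of variables has Jacobian $|\Delta|$, so the expectation integrates to $1$. ∎

To bound $\mu$, we use a standard fact about the Mahler measure (Mahler, 1962). If $P$ is a nonzero Laurent polynomial with integer coefficients, then $\log|P|$ is integrable on the unit torus and has nonnegative mean. We apply it twice, writing $z_a^p=e^{\mathrm ip\cdot\omega_a}$.

**(i) The target.** Put $p_0=(R_t+1,0,\dots,0)$ and

$$y_t(\omega)=2\operatorname{Re}\big(e^{\mathrm ip_0\cdot\omega}\widehat W_t(\omega)\big)\in[-2k,2k]^{cc'}.$$

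This is a linear function of $W_t$, with $n=cc'$ and $r=k$. Enumerate $p_0+Q_{R_t}$ as $p_1,\dots,p_k$. Then $|\Delta|=|\det(z_a^{p_b}+z_a^{-p_b})_{a,b}|^{cc'}$. Every $p_b$ has a positive first coordinate, so the monomial $\prod_az_a^{p_a}$ occurs exactly once in the expansion of the determinant. Hence $\mu\ge0$.

**(ii) A source filter.** Take $2r$ offsets $p_1<\dots<p_{2r}$ in lexicographic order, and the map $w\mapsto\sum_bw_be^{\mathrm ip_b\cdot\omega}\in\mathbb C=\mathbb R^2$. Here $2^r|\Delta|$ is the modulus of the determinant with rows $(z_a^{p_b})_b$ and $(z_a^{-p_b})_b$. The monomial $\prod_az_a^{p_{2r+1-a}-p_a}$ occurs exactly once in its expansion, because the exponent of $z_1$ forces the outermost pair of offsets, that of $z_2$ forces the next pair, and so on. Hence $\mu\ge-r\log2$.

**Short filters.** Call a filter *short* if it keeps fewer than $2k$ taps, and *long* otherwise. There are at most $(K+1)^{2kF}$ ways to choose the short filters and their masks. Fix one choice, and condition on the weights of the short filters.

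**A potential.** Let $\xi=(\xi_e)$ be a complex vector indexed by the long filters. Let $H_\omega(\xi)$ be the value of $H$ when the short filters take their values at $\omega$ and the long ones take the values $\xi_e$. Define $\Psi(\omega,\cdot,\xi)$ as the average of two probability densities on $\mathbb R^{cc'}$:

- the uniform density on $[-2k,2k]^{cc'}$;
- the uniform density on the cube of side $4\eta$ centered at $2\operatorname{Re}(e^{\mathrm ip_0\cdot\omega}H_\omega(\xi))$.

For a set $G$ of long filters, let $\Psi_G$ be the average of $\Psi$ over the coordinates $\xi_e$ with $e\notin G$, taken independent and uniform on the disc of radius $K$. For masks $S_G=(S_e)_{e\in G}$, define

$$V(S_G)=\int\log\Psi_G\big(\omega,y_t(\omega),(\widehat W_e^{S_e}(\omega))_{e\in G}\big)\,d\omega.$$

The integrand is bounded because of the first of the two densities. If $G$ consists of all long filters and the masks satisfy (2), then

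$$V(S_G)\ge-\log2-cc'\log(4\eta).\tag{8}$$

**Increments of the potential.** Each $\Psi_\emptyset(\omega,\cdot)$ is a probability density, and $W_t$ has density $2^{-N}$. Lemma B.3 and (i) give

$$\mathbb E\,e^{kV(\emptyset)}\le2^{-N}.\tag{9}$$

Now take a long filter $e\notin G$ with a fixed mask $S_e$, and put $r_e=\lfloor|S_e|/2\rfloor\ge k$. Condition on the target and on the filters in $G$. If $|S_e|$ is odd, condition also on one tap of $S_e$, which only translates the density below.

For each $\omega$, the ratio $\Psi_{G\cup\{e\}}/(\pi K^2\Psi_G)$, viewed as a function of $\xi_e$, is a probability density on the disc of radius $K$. This disc contains $\widehat W_e^{S_e}(\omega)$. The remaining $2r_e$ taps have density $4^{-r_e}$, so Lemma B.3 and (ii) give the conditional bound

$$\mathbb E\,e^{r_e(V(S_{G\cup\{e\}})-V(S_G))}\le(\pi K^2/2)^{r_e}.\tag{10}$$

**Summing over masks.** Given $G$ and $S_G$, list the filters of $G$ by increasing mask size, breaking ties by index. Let $r_1\le\dots\le r_{|G|}$ be their values $r_e$, and let $\ell_1,\dots,\ell_{|G|}$ be the increments of $V$ as they are added in this order. With $\beta=\log(\pi K^5)$, put

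$$U(S_G)=kV(\emptyset)+\sum_{a=1}^{|G|}r_a(\ell_a-\beta),\qquad Z=\sum_{G}\sum_{S_G}e^{U(S_G)}.$$

The sum runs over all sets $G$ of long filters, including the empty set, and all their masks of size at least $2k$.

For each term, apply (10) from the last filter to the first, and then (9). A filter has $\binom{K+1}{2r+1}\le K^{3r}$ masks with $r_e=r$. Therefore

$$\mathbb EZ\le2^{-N}\Big(1+\sum_{r\ge1}K^{3r}(2K^3)^{-r}\Big)^F=2^{F-N}.\tag{11}$$

Suppose that some masks satisfy (2). Let $G$ be the set of all long filters, and let $U_b$ be the value of $U$ for the first $b$ of them. Each $e^{U_b}$ is a term of $Z$, so $U_b\le\log Z$. Put $r_0=k$ and $1/r_{|G|+1}=0$. Summation by parts gives

$$V(S_G)-|G|\beta=\sum_{b=0}^{|G|}U_b\Big(\frac1{r_b}-\frac1{r_{b+1}}\Big)\le\frac{\log Z}k.$$

The inequality uses the ordering, which makes the coefficients nonnegative. Their sum is $1/k$.

With (8), we obtain $Z\ge2^{-k}(4\eta)^{-N}(\pi K^5)^{-kF}$. By (11) and Markov's inequality, this has probability at most $(2\eta)^N(4\pi K^5)^{kF}$. Finally, multiply by the $(K+1)^{2kF}$ choices for the short filters, and use $4\pi(K+1)^2\le K^5$ for $K\ge3$. ∎

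### B.5 Proofs of Theorems 4.3 and 4.4

*Proof of Theorem 4.3.* Suppose that a ticket exists. Take the input from Lemma B.2 and consider the output position $0$. In each filter that leaves a hidden channel $s$, additionally prune the tap at $p$ whenever the gate of neuron $(s,-p)$ is zero. Then $J(0,\cdot)$ is the kernel of the linear two-layer network with these smaller masks.

Its Fourier transform is $H(\xi)=\sigma_1\sigma_2\,\xi^{(2)}\xi^{(1)}$, where $\xi^{(l)}$ is the matrix of transforms of the normalized, masked filters in layer $l$. There are at most $2^dK$ displacements, and $\Xi\le CcmK^2$. So (2) holds with $\eta=CcmK^3\epsilon$.

Since $F=2cm$, Lemma 4.2 bounds the probability of this event by

$$(CcmK^3\epsilon)^N\,K^{20kcm}.$$

Our assumptions give $CcmK^3\le\epsilon^{-1/4}$ and $K^{20kcm}\le\epsilon^{-N/2}$. ∎

*Proof of Theorem 4.4.* The constant $C_*$ may grow from line to line. Put $\Pi_l=\sigma_1\cdots\sigma_l$.

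Feed a ticket with an image that has the value $v$ at one input neuron and vanishes elsewhere. By the chain rule, each entry of $\partial_vh^{(l)}$ is bounded by $\Pi_lB_l$ and is $\Pi_lB_l'$-Lipschitz in $v$, where $B_1=1$, $B_1'=0$ and

$$B_{l+1}=c_{0,l}KTB_l,\qquad B_{l+1}'=c_{0,l}KT(\Gamma B_l^2+B_l').$$

These numbers are at most $K^{C_*}$. Compare the ticket with the target at $v=0$ and at $v=\sqrt\epsilon$. This shows that each partial derivative of the ticket at the zero image is within $K^{C_*}\sqrt\epsilon$ of the corresponding target weight.

At the zero image, every hidden channel is spatially constant, so it has a single gain $\gamma_s=\phi'(h_s)\in[-T,T]$. The derivative of the ticket is therefore a convolution with Fourier transform

$$H_\gamma(\xi)=\Pi_{L_0}\,\xi^{(L_0)}\operatorname{diag}(\gamma^{(L_0-1)})\cdots\operatorname{diag}(\gamma^{(1)})\,\xi^{(1)},$$

with $\xi^{(l)}$ as in the previous proof.

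Round $\gamma$ to a fixed grid of mesh $\sqrt\epsilon$ in $[-T,T]^n$, which has at most $(3T/\sqrt\epsilon)^n$ points. Since all entries of $\xi$ have modulus at most $K$, rounding changes $H_\gamma(\xi)$ by at most $K^{C_*}\sqrt\epsilon$. There are at most $L_0^dK$ displacements, so (2) holds for some grid point with $\eta=K^{C_*}\sqrt\epsilon$.

Lemma 4.2 and a union bound over the grid show that a ticket exists with probability at most

$$(3T/\sqrt\epsilon)^n\,(2K^{C_*}\sqrt\epsilon)^N\,K^{10kF}.$$

After enlarging $C_*$, this is at most $K^{C_*}\epsilon^{(N-n)/2}$. ∎
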